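# Quantifying and Delimiting the Convergence of ProxConnect

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProxConnect (PC) is a dual averaging scheme that contains BinaryConnect and many other algorithms for training quantized networks. For nonconvex losses its original guarantee is a regret-type inequality, and later convergence results over polytopes concern a noiseless, continuous-time idealization. We study the algorithm itself and obtain four results: (a) for convex polyhedral regularizers and smooth tame (e.g. analytic) losses, the last iterate of stochastic PC converges almost surely to a stationary point; (b) the best of $T$ iterates is $O(1/\log T)$-stationary in expectation, with explicit constants, and this worst-case rate is optimal; (c) every nonconvex regularizer with bounded domain fails on some quadratic loss; (d) polyhedrality cannot be dropped either, since there is a polynomial loss on a product of discs and intervals for which no iterate ever approaches stationarity.

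## 1 Introduction

Quantization-aware training keeps two copies of a network. Gradients are evaluated at the quantized copy and accumulated in the continuous one. BinaryConnect [2] is the best-known example, and it is formally a dual averaging method [3, 4, 5]. Dockhorn et al. [1] extended it to ProxConnect (PC), whose quantizer is a proximal map with a diverging parameter.

The main theorem of [1] bounds a sum of linearized losses against a *fixed* comparator. For convex problems this controls the suboptimality. For nonconvex losses it does not show that any iterate is nearly stationary, and the question turns out to be delicate. For the noiseless continuous-time dynamics on a polytope, Anagnostides et al. [9] recently proved that stationarity can fail for a $C^\infty$ loss, while convergence holds for analytic losses.

Our goal is a quantitative theory for PC as it is run, with discrete steps, stochastic gradients and a growing regularizer. Our contributions are as follows:

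- In Section 3, we attach a continuous path to each run of PC and bound its length, for every realization of the noise.
- In Section 4, we prove a finite-time stationarity bound, almost sure convergence of the last iterate, and exact quantization after finitely many steps. To our knowledge, these are the first such guarantees for PC with a nonconvex loss and a quantizing regularizer. We also give asymptotic rates.
- In Section 5, we show that the finite-time rate is optimal and that neither convexity nor polyhedrality of the regularizer can be omitted. In particular, the non-convergence found in [9] for $C^\infty$ losses already occurs for polynomials once the domain is curved.

## 2 Background

We minimize $f=\ell+r$ over $\mathbb R^d$. The loss $\ell$ may be nonconvex, and the regularizer $r$ is closed and proper with bounded domain $C$. The proximal map is $\mathsf P_r^s(z)=\arg\min_w \frac1{2s}\|w-z\|^2+r(w)$. As in [1], starred variables are continuous weights.

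**ProxConnect.** Given $w_1^*$ and step sizes $\eta_t>0$, PC iterates

$$w_t=\mathsf P_r^{s_t}(w_t^*),\qquad w_{t+1}^*=w_t^*-\eta_t\widetilde\nabla\ell(w_t),\qquad s_t=1+\sum_{\tau<t}\eta_\tau . \tag{1}$$

Our $s_t$ is $1/\pi_{t-1}$ in [1], and $\lambda_t:=\eta_t/s_{t+1}$ is the conditional gradient step size used there. The iterate $w_t$ minimizes $\phi_t(u)=s_tr(u)+\frac12\|u\|^2-\langle w_t^*,u\rangle$. With $D_t=\phi_t-\phi_t(w_t)$, Theorem 5.1 of [1] is the sum over $t$ of the identity

$$\eta_t\big[\langle w_t-u,\widetilde\nabla\ell(w_t)\rangle+r(w_t)-r(u)\big]=D_t(u)-D_{t+1}(u)+D_{t+1}(w_t),\qquad u\in C. \tag{2}$$

**Stationarity.** The measure suggested in [1] is the duality gap

$$\operatorname{gap}(w)=\sup_u\ \langle w-u,\nabla\ell(w)\rangle+r(w)-r(u).$$

It requires a different $u$ for each iterate, and then (2) no longer telescopes. For convex $r$ we will bound the residual

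$$v_t:=\nabla\ell(w_t)+(w_t^*-w_t)/s_t\ \in\ \partial f(w_t)=\nabla\ell(w_t)+\partial r(w_t).$$

This suffices, since $\operatorname{dist}(0,\partial f(w_t))\le\|v_t\|$ and $\operatorname{gap}(w_t)\le\operatorname{diam}(C)\|v_t\|$.

**Convex losses.** Jin et al. [6] showed that convex piecewise-affine regularizers, with kinks at the quantization levels, are effective quantizers. For convex $\ell$ they proved an $O(\log T/\sqrt T)$ rate for the last iterate of PC.

**Nonconvex losses.** Liu et al. [7] analyze stochastic dual averaging without a regularizer or constraint. Huang and Lee [11] allow a regularizer in a momentum variant, but assume that the iterates converge. Qiu et al. [10] prove iterate convergence for a different method, which fixes the proximal parameter and pulls $w_t^*$ back towards $w_t$. The closest work is [9], whose Theorem 1.2 gives convergence, without a rate, in continuous time when $\ell$ is analytic and $r$ is the indicator of a polytope.

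## 3 How Far Can ProxConnect Travel?

In this section and the next we assume the following, unless stated otherwise.

- **(A1)** $r$ is *polyhedral*: $C$ is a compact polytope, and on $C$ the function $r$ is a maximum of finitely many affine functions.
- **(A2)** $\ell$ is $C^1$ near $C$, and $\nabla\ell$ is $L$-Lipschitz on $C$ for some $L\ge1$.
- **(A3)** $\widetilde\nabla\ell(w_t)=\nabla\ell(w_t)+\xi_t$. Given the past, $\xi_t$ has mean zero and second moment at most $\sigma^2$. The initial point and the step sizes are deterministic, with $\frac1{4L}\ge\eta_1\ge\eta_2\ge\cdots>0$.

Group the points of $C$ by their active affine pieces and active constraints. This partitions $C$ into finitely many *cells*. Each cell $F$ is open in its affine hull, and $r$ is affine on it. For $w\in F$, let $g(w)$ be the gradient of $f|_F$. Note that $g$ vanishes at every vertex, stationary or not. Define

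$$\psi(c)=\sup\Big\{\frac1{\|g(w)\|}: w\in C,\ f(w)=c\Big\},\qquad \Lambda=\int_{\mathbb R}\psi(c)\,dc,$$

with $1/0=\infty$ and $\sup\emptyset=0$. We call $f$ *tame* if $\Lambda<\infty$. This is a cellwise form of the Kurdyka–Łojasiewicz property [12, 14].

**Proposition 3.1.** *If $\ell|_C$ is definable in an o-minimal structure, in particular if $\ell$ is analytic near $C$, then $f$ is tame.*

(All proofs are in Appendix A.) Thus the squared or cross-entropy loss of a network with tanh, GELU or SiLU activations, on a finite dataset, gives a tame $f$.

Noise can give the sequence $w_t$ infinite length. We therefore remove the recent noise from $w_t^*$, in the spirit of perturbed iterate analysis [16]. Let

$$n_1=0,\qquad n_{t+1}=(1-L\eta_t)n_t+L\eta_t\xi_t,\qquad z_t=w_t^*+n_t/L .$$

Interpolate linearly so that $z(s_t)=z_t$, and define the *shadow path* $x(s)=\mathsf P_r^s(z(s))$. Write $x_t=x(s_t)$ and $f_t=f(x_t)$, and let $\mathcal L_t$ be the length of $x$ on $[s_t,s_{t+1}]$. By (1) and nonexpansiveness of the proximal map,

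$$z_{t+1}=z_t-\eta_t\big(\nabla\ell(w_t)+n_t\big),\qquad \|x_t-w_t\|\le\|n_t\|/L. \tag{3}$$

**Theorem 3.2.** *Let $\epsilon_t>0$ be any nonincreasing sequence, let $k\le T$, and let $I$ be the smallest interval containing $f_k,\dots,f_{T+1}$. For every realization of the noise,*

$$\sum_{t=k}^T\mathcal L_t\le2\int_I\psi+4\sum_{t=k}^T\eta_t\frac{(\epsilon_t+\|n_t\|)^2}{\epsilon_t}. \tag{4}$$

That continuous-time lazy projection follows a gradient flow face by face goes back to [15], and [9] combines this geometry with a Łojasiewicz inequality. The additional difficulty here is that $f$ is not monotone along the path. It may repeatedly cross levels at which $\psi$ blows up. We handle this by truncating $\psi$ at the inverse noise level. Discretization contributes no additive term to (4), so constant step sizes are allowed when gradients are exact.

## 4 Convergence of ProxConnect

We can now state the main result.

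**Theorem 4.1.** *Assume (A1)–(A3) and let $f$ be tame.*

*(i) For every $T$,*

$$\sum_{t=1}^T\lambda_t\,\mathbf E\|v_t\|\le B_T:=\|v_1\|+4L\Lambda+36\sigma\Big(1+\sum_{t=1}^T(L\eta_t)^{3/2}\Big). \tag{5}$$

*Consequently,*

$$\min_{t\le T}\mathbf E\operatorname{dist}(0,\partial f(w_t))\le\frac{5B_T}{4\log s_{T+1}} .$$

*(ii) Suppose that $\sum_t\eta_t=\infty$, and that $\sigma=0$ or $\sum_t\eta_t^{3/2}<\infty$. Then, almost surely, $v_t\to0$ and $w_t$ converges to a point $w_\infty$ with $0\in\partial f(w_\infty)$.*

*(iii) In the setting of (ii), let $r(w)=\sum_ir_i(w_i)$. Almost surely, if $-\partial_i\ell(w_\infty)$ lies in the interior of $\partial r_i(q)$ for a level $q$, then $w_{t,i}=q$ for all large $t$.*

For $\eta_t=\eta_1t^{-p}$ with $p\in(\frac23,1)$, part (i) gives the rate $O(1/\log T)$. Section 5 shows that this is the true worst case. On a fixed analytic problem, however, convergence is eventually polynomial.

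**Corollary 4.2.** *Let $\eta_t=\eta_1t^{-p}$ with $p\in(\frac23,1)$. Suppose that $\psi(c)\le K\max_i|c-c_i|^{-\theta}$ for some $K$, some $\theta\in(\frac12,1)$ and finitely many $c_i$. This holds whenever $\ell$ is analytic near $C$. Then, for every*

$$0<\alpha<\min\Big\{\frac{3p}2-1,\ \frac{(1-p)(1-\theta)}{2\theta-1}\Big\},$$

*almost surely $\|w_t-w_\infty\|=O(t^{-\alpha})$, with a random constant. If also $\alpha<1-p$, then $\|v_t\|=O(t^{-\alpha})$.*

The exponent for the iterates agrees with the one known for unregularized SGD [17]. Given part (ii), part (iii) of the theorem follows from the usual identification argument [11, 18].

**Example 4.3.** The regularizers of [6] satisfy (A1), so Theorem 4.1 covers their method on smooth networks. It also covers BinaryConnect with stochastic rounding and unclipped continuous weights, on any quadratic loss, convex or not. There $r$ is the indicator of $[-1,1]^d$, and the gradient at a random sign vector with mean $w_t$ is unbiased.

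**Connection to existing guarantees.** Table 1 compares Theorem 4.1 with the results recalled in Section 2.

*Table 1: Guarantees for PC and dual averaging.*

| Result | Loss | Regularizer | Discrete, stochastic | Conclusion |
|---|---|---|---|---|
| [1, Thm. 5.1] | any | any | ✓ | fixed-comparator bound |
| [6] | convex | convex | ✓ | last-iterate rate |
| [7] | smooth | none | ✓ | stationarity rate |
| [9, Thm. 1.2] | analytic | polytope indicator | ✗ | convergence |
| Theorem 4.1 | smooth, tame | polyhedral | ✓ | convergence and a tight rate |

**Back to convex losses.** As a side result, the logarithm in [6] can be removed when the horizon is known. The proof applies the moving comparators and linearly decaying steps of Zamani and Glineur [19] to (2). It does not use (A1)–(A3).

**Proposition 4.4.** *Let $\ell:\mathbb R^d\to\mathbb R$ and $r$ be convex, with $r$ being $G_r$-Lipschitz on $C$. Let the stochastic subgradients be unbiased with $\mathbf E(\|\widetilde\nabla\ell(w_t)\|+G_r)^2\le G^2$. If $D_1(u)\le R^2$ and $\eta_t=R(T+1-t)/(GT^{3/2})$, then*

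$$\mathbf Ef(w_T)-f(u)\le4GR/\sqrt T .$$

## 5 Can We Ask for More?

All gradients in this section are exact. Some condition beyond smoothness of $\ell$ is needed already in continuous time [9, Theorem 1.1]. We examine the rate and the assumptions on $r$.

**The rate.** Exponential lower bounds for dual averaging in potential games appear in [8]. The following one is univariate and matches (5).

**Proposition 5.1.** *For any step sizes and any $T$, there is an instance of (A1)–(A2) with $d=L=\Lambda=1$, $\|v_1\|\le1$ and quadratic $\ell$ such that*

$$\operatorname{dist}(0,\partial f(w_t))\ge\frac1{4+6\log s_T}\qquad\text{for all }t\le T.$$

Thus, for bounded $L,\Lambda,\|v_1\|$ and $\sigma$, the worst-case number of steps to reach residual $\varepsilon$ is $\exp(\Theta(1/\varepsilon))$.

**Convexity of the regularizer.** The oscillations of BinaryConnect [3, 21] are shared by every nonconvex regularizer.

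**Proposition 5.2.** *If $r$ is not convex, there is a strongly convex quadratic $\ell$ with $\inf_w\operatorname{gap}(w)>0$. For this loss the iterates $w_t$ do not converge, for any initialization and any step sizes with $\sum_t\eta_t=\infty$.*

**Polyhedrality of the regularizer.** One might expect an analytic loss to suffice for every reasonable convex $r$. It does not.

**Theorem 5.3.** *Let $\mathbb D$ be the unit disc, and let $r$ be the indicator of $C=\mathbb D^3\times[0,6]^2\times[0,1]^4$. There are a polynomial $\ell$ of degree six and a nonempty open set of initializations such that, for all step sizes in $(0,1]$ and all $t$,*

$$\operatorname{gap}(w_t)\ge\tfrac15,\qquad \operatorname{dist}(0,\partial f(w_t))\ge\tfrac15 .$$

*The bound on the gap also holds at all times for the continuous-time dynamics.*

Hence the convergence theorem of [9] does not extend from polytopes to convex bodies. The example also shows that a vanishing bound in [1, Theorem 5.1] does not imply stationarity. Indeed, here $D_{t+1}(w_t)=O(\eta_t^2)$, so that bound, divided by $\sum_t\eta_t$, is $o(1)$ whenever $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

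The construction exploits curvature. On a disc, the norm of the continuous weight acts as friction, and this norm accumulates past normal gradients. We let one disc drag two others by springs, so that the stretch of each spring measures this friction. Two free coordinates read off the stretches and feed them back into the normal gradients. The result is a limit cycle in logarithmic time. The last step, in which extra coordinates are held at the boundary by their cumulative gradient, is borrowed from [9].

## 6 Conclusion

For polyhedral regularizers and smooth tame losses, stochastic PC converges to a stationary point, and its worst-case rate is $\Theta(1/\log T)$. Convergence can fail for nonconvex regularizers and for curved convex ones. Three cases remain open: nonsmooth losses such as those of ReLU networks, noisy gradients with steps $t^{-p}$ for $p\le\frac23$, and curved convex regularizers that act coordinatewise.

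## A Proofs

### A.1 Proofs for Section 3

The function $\psi$ is Borel: for $a>0$, the set $\{\psi>a\}$ is the continuous image under $f$ of the $\sigma$-compact set $\{w\in C:\|g(w)\|<1/a\}$.

**Proof of Proposition 3.1.** We use [12, Theorem 1]. It states that if $h>0$ is differentiable and definable on a bounded open set, then there are $\kappa,\rho>0$ and a positive increasing $C^1$ function $\Psi$ such that $\Psi'(h)\|\nabla h\|\ge\kappa$ wherever $h<\rho$.

Fix $c\in\mathbb R$ and a cell $F$ of positive dimension. Apply this theorem, within the affine hull of $F$, to each of the functions $\pm(f-c)$ on the part of $F$ where it is positive. It bounds $1/\|g(w)\|$ by $\Psi'(|f(w)-c|)/\kappa$ when $0<|f(w)-c|<\rho$. Since $\Psi$ is positive and increasing, $\Psi'$ is integrable near $0$.

There are finitely many cells, and those of dimension zero affect finitely many levels. So $\psi$ is integrable near every $c$. It vanishes outside the compact set $f(C)$, hence $\Lambda<\infty$. Finally, if $\ell$ is analytic near $C$, then $\ell|_C$ is definable in $\mathbb R_{\rm an}$. ∎

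**Lemma A.1.** *The shadow path is Lipschitz on $[s_t,s_{t+1}]$. For almost every $s$ in this interval,*

$$\dot x=-g(x)+e,\qquad (f\circ x)'=\langle g(x),\dot x\rangle,\qquad \|e\|\le L\mathcal L_t+2\|n_t\| .$$

*Moreover, $\mathcal L_t\le\eta_t(M+\|n_t\|)$ for a constant $M$ depending only on $\ell$ and $r$.*

*Proof.* Let $y=\mathsf P_r^s(z)$ and $y'=\mathsf P_r^{s'}(z)$. Adding the two strong convexity inequalities gives $\|y-y'\|^2\le(s'-s)(r(y)-r(y'))$. Since $r$ is Lipschitz on $C$, the proximal map is Lipschitz in $s$. It is also nonexpansive in $z$, so $x$ and $f\circ x$ are Lipschitz.

For a cell $F$, let $\Pi_F$ be the orthogonal projection onto its direction space, and let $a_F$ be the gradient of $r|_F$. Then $g=\Pi_F\nabla\ell+a_F$ on $F$. Since $F$ is relatively open, every subgradient of $r$ at a point of $F$ projects to $a_F$. As $z(s)-x(s)\in s\,\partial r(x(s))$, we get

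$$\Pi_F\big(z(s)-x(s)\big)=s\,a_F\qquad\text{on } S_F:=\{s:x(s)\in F\}.$$

Almost every $s\in S_F$ is a non-isolated point of $S_F$ at which $x$, $z$ and $f\circ x$ are differentiable. At such a point, take difference quotients within $S_F$. This gives $\Pi_F\dot x=\dot x$, $(f\circ x)'=\langle g(x),\dot x\rangle$, and

$$\dot x=\Pi_F\dot z-a_F=-\Pi_F\big(\nabla\ell(w_t)+n_t\big)-a_F .$$

The bound on $\mathcal L_t$ follows. Moreover $e=\Pi_F\big(\nabla\ell(x(s))-\nabla\ell(w_t)-n_t\big)$, and $\|x(s)-w_t\|\le\mathcal L_t+\|n_t\|/L$ by (3). ∎

**Proof of Theorem 3.2.** Fix $t$ and put $E=L\mathcal L_t+2\|n_t\|+\epsilon_t$, so that $\|e\|\le E$ on $[s_t,s_{t+1}]$.

*Step 1: length of one step.* Let $\omega=\min\{\psi,1/E\}$ and $\gamma=\|g(x(s))\|$. Lemma A.1 gives $-(f\circ x)'\ge\gamma(\gamma-E)$, and $\psi(f(x))\ge1/\gamma$ by definition. If $\gamma\ge E$, then $\omega(f(x))\ge1/\gamma$. If $\gamma<E$, then $\omega(f(x))=1/E$. In both cases

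$$-\omega(f(x))\,(f\circ x)'\ge\gamma-E\ge\|\dot x\|-2E .$$

We integrate and change variables, which is valid because $\omega$ is bounded and Borel and $f\circ x$ is Lipschitz. Using $L\eta_t\le\frac14$, we obtain for the oriented integral

$$\int_{f_{t+1}}^{f_t}\omega\ \ge\ \mathcal L_t-2\eta_tE\ \ge\ \tfrac12\mathcal L_t-4\eta_t\|n_t\|-2\eta_t\epsilon_t . \tag{6}$$

*Step 2: increases of $f$.* Since $(f\circ x)'=\langle e-\dot x,\dot x\rangle$, the Cauchy–Schwarz inequality gives

$$f_{t+1}-f_t\le(L\mathcal L_t+2\|n_t\|)\mathcal L_t-\frac{\mathcal L_t^2}{\eta_t}\le2\|n_t\|\mathcal L_t-\frac{\mathcal L_t^2}{2\eta_t}\le2\eta_t\|n_t\|^2 .$$

Let $\omega_t=\min\{\psi,1/\epsilon_t\}$. Since $0\le\omega_t-\omega\le1/\epsilon_t$, we have

$$\int_{f_{t+1}}^{f_t}\omega\le\int_{f_{t+1}}^{f_t}\omega_t+\frac{(f_{t+1}-f_t)_+}{\epsilon_t}.$$

Combining these two estimates with (6) yields

$$\tfrac12\mathcal L_t\le\int_{f_{t+1}}^{f_t}\omega_t+2\eta_t\frac{(\epsilon_t+\|n_t\|)^2}{\epsilon_t}. \tag{7}$$

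*Step 3: summation.* Let $\chi_t(c)=\mathbf 1[c<f_t]$. The integral in (7) equals $\int_I\omega_t(\chi_t-\chi_{t+1})$. Because $\omega_t$ is nondecreasing in $t$, at every level $c$ we have

$$\sum_{t=k}^T\omega_t(\chi_t-\chi_{t+1})=\omega_k\chi_k+\sum_{t=k+1}^T(\omega_t-\omega_{t-1})\chi_t-\omega_T\chi_{T+1}\le\omega_T\le\psi .$$

Summing (7) proves (4). ∎

### A.2 Proofs for Section 4

For $\sigma>0$ we choose

$$\epsilon_1^2=L\eta_1\sigma^2,\qquad \epsilon_{t+1}^2=(1-L\eta_t)\epsilon_t^2+L^2\eta_t^2\sigma^2 .$$

**Lemma A.2.** *The sequence $\epsilon_t$ is positive and nonincreasing, $\mathbf E\|n_t\|^2\le\epsilon_t^2$, and*

$$\sum_{t=1}^T\eta_t\epsilon_t\le N_T:=\frac\sigma L\Big(1+\sum_{t=1}^T(L\eta_t)^{3/2}\Big).$$

*Proof.* The number $\epsilon_{t+1}^2$ is a convex combination of $\epsilon_t^2$ and $L\eta_t\sigma^2$. By induction, $\epsilon_t^2\ge L\eta_t\sigma^2$ and $\epsilon_{t+1}\le\epsilon_t$. The moment bound follows by induction from

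$$\mathbf E\big[\|n_{t+1}\|^2\mid\text{past}\big]\le(1-L\eta_t)\|n_t\|^2+L^2\eta_t^2\sigma^2. \tag{8}$$

Finally,

$$L\eta_t\epsilon_t=\frac{\epsilon_t^2-\epsilon_{t+1}^2+L^2\eta_t^2\sigma^2}{\epsilon_t}\le2(\epsilon_t-\epsilon_{t+1})+\sigma(L\eta_t)^{3/2}.$$

Sum over $t$ and use $2\epsilon_1\le\sigma$. ∎

We also use the Robbins–Siegmund theorem [20]. If $X_t,Y_t\ge0$ are adapted and $\mathbf E[X_{t+1}\mid\text{past}]\le X_t-Y_t+b_t$ with summable $b_t\ge0$, then almost surely $X_t$ converges and $\sum_tY_t<\infty$.

**Proof of Theorem 4.1.** (i) Since $\mathbf E(\epsilon_t+\|n_t\|)^2\le4\epsilon_t^2$, Theorem 3.2 and Lemma A.2 give

$$\mathbf E\sum_{t\le T}\mathcal L_t\le2\Lambda+16N_T,\qquad \mathbf E\sum_{t\le T}\eta_t\|n_t\|\le N_T . \tag{9}$$

For exact gradients, (9) holds with every $\sigma>0$, and hence also with $N_T=0$.

Put $\hat v_t=\nabla\ell(x_t)+(z_t-x_t)/s_t$, so that $\hat v_1=v_1$. The map $\mathrm{id}-\mathsf P_r^{s_t}$ is nonexpansive and $L,s_t\ge1$, so $\|v_t-\hat v_t\|\le2\|n_t\|$. By (3),

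$$s_{t+1}\hat v_{t+1}-s_t\hat v_t=s_{t+1}\big(\nabla\ell(x_{t+1})-\nabla\ell(x_t)\big)+\eta_t\big(\nabla\ell(x_t)-\nabla\ell(w_t)-n_t\big)-(x_{t+1}-x_t).$$

Dividing by $s_{t+1}$ yields

$$\|\hat v_{t+1}\|\le(1-\lambda_t)\|\hat v_t\|+2L\mathcal L_t+2\lambda_t\|n_t\| . \tag{10}$$

Summing (10) and using $\lambda_t\le\eta_t$, we get

$$\sum_{t\le T}\lambda_t\|v_t\|\le\|v_1\|+2L\sum_{t\le T}\mathcal L_t+4\sum_{t\le T}\eta_t\|n_t\| .$$

Now (5) follows from (9). The second claim follows from $\log(s_{t+1}/s_t)\le\eta_t/s_t\le\frac54\lambda_t$.

(ii) Here $N_T$ is bounded. By (9), $\sum_t\mathcal L_t$ and $\sum_t\eta_t\|n_t\|$ are almost surely finite, so $x_t$ converges to some $w_\infty\in C$. By (8) and the Robbins–Siegmund theorem, $\|n_t\|$ converges. Its limit is $0$ because $\sum_t\eta_t=\infty$. Hence $w_t\to w_\infty$.

In (10) the last two terms are summable and $\sum_t\lambda_t=\infty$. Therefore $\hat v_t\to0$, and so $v_t\to0$. Since $\partial r$ has a closed graph, $0\in\partial f(w_\infty)$.

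(iii) The number $v_{t,i}-\partial_i\ell(w_t)\in\partial r_i(w_{t,i})$ tends to $-\partial_i\ell(w_\infty)$, so it eventually lies in the interior of $\partial r_i(q)$. Monotonicity of $\partial r_i$ then forces $w_{t,i}=q$. ∎

**Proof of Corollary 4.2.** The Łojasiewicz inequality [13] states that an analytic function $h$ satisfies $|h-h(\bar w)|^\theta\le K\|\nabla h\|$ near any given point $\bar w$, for some $K$ and some $\theta\in(0,1)$. For analytic $\ell$, apply it to the analytic extension of each $f|_F$ within its affine hull. Covering each $\overline F$ by finitely many such neighborhoods, and enlarging $\theta$ and $K$, gives the hypothesis on $\psi$.

The hypothesis implies tameness, so Theorem 4.1(ii) applies. We may assume $\sigma>0$. Since $\eta_t/\eta_{t+1}=1+o(\eta_t)$, the recursion for $\epsilon_t$ gives $\epsilon_t^2=O(t^{-p})$. Also $s_t\asymp t^{1-p}$. We use the following fact twice:

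$(\star)$ If $X_t\ge0$, $\mathbf EX_t=O(t^{-1-a})$ and $0<a'<a$, then almost surely $\sum_t t^{a'}X_t<\infty$, and hence $\sum_{\tau\ge t}X_\tau=o(t^{-a'})$.

*Function values.* Put $\kappa=\alpha/(1-\theta)$ and $k=\kappa/(1-p)$. The bounds on $\alpha$ give $(2\theta-1)k<1$ and

$$\kappa=2\alpha+(2\theta-1)\kappa<(3p-2)+(1-p)=2p-1 .$$

By Lemma A.1, $\mathbf E\int_{s_t}^{s_{t+1}}\|e\|^2=O(t^{-2p})$. So $(\star)$ shows that $R(s):=\frac12\int_s^\infty\|e\|^2\le s^{-k}$ for large $s$.

Let $f_\infty=f(w_\infty)$ and $H=f\circ x-f_\infty+R$. Then $H'\le-\frac12\|g(x)\|^2$ and $H\to0$, so $H\ge0$. The hypothesis on $\psi$ gives $\|g(x)\|\ge|f(x)-f_\infty|^\theta/K'$ for some $K'$ and all large $s$. Since $2\theta k<k+1$, there is an $s_0$ such that, for all $s\ge s_0$ and all $B\ge2$,

$$H(s)\ge Bs^{-k}\quad\Longrightarrow\quad H'(s)\le-\frac{(Bs^{-k}/2)^{2\theta}}{2K'^2}\le-kBs^{-k-1}.$$

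Choose $B\ge2$ with $H(s_0)\le Bs_0^{-k}$. By comparison, $H\le Bs^{-k}$ for all $s\ge s_0$. Thus $|f_t-f_\infty|=O(t^{-\kappa})$.

*Iterates.* Apply (4) from index $t$ onwards. Its first term is $O(t^{-\kappa(1-\theta)})=O(t^{-\alpha})$. The summands of its second term have expectation $O(\tau^{-3p/2})$, so this term is $o(t^{-\alpha})$ by $(\star)$. Hence $\|x_t-w_\infty\|=O(t^{-\alpha})$.

For large $t$ we have $(1+1/t)^{2\alpha}(1-L\eta_t)\le1$. Also $\sum_tt^{2\alpha-2p}<\infty$, because $\alpha<\frac{3p}2-1<p-\frac12$. By (8), the Robbins–Siegmund theorem applies to $t^{2\alpha}\|n_t\|^2$ and gives $\|n_t\|=O(t^{-\alpha})$. The bound on $w_t$ follows from (3).

*Residuals.* Summing (3) gives

$$s_t\hat v_t=\nabla\ell(x_t)+z_1-x_t+\sum_{\tau<t}\eta_\tau\big(\nabla\ell(x_t)-\nabla\ell(w_\tau)-n_\tau\big).$$

When $\alpha<1-p$ this is $O(t^{1-p-\alpha})$, so $\|v_t\|=O(t^{-\alpha})$. ∎

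**Proof of Proposition 4.4.** Take $u=w_{t+1}$ in (2). Since $D_t(w_{t+1})\ge\frac12\|w_{t+1}-w_t\|^2$, we get $D_{t+1}(w_t)\le\frac12\eta_t^2(\|\widetilde\nabla\ell(w_t)\|+G_r)^2$. So for any $u'\in C$ determined by $w_1,\dots,w_t$,

$$\eta_t\mathbf E[f(w_t)-f(u')]\le\mathbf E[D_t(u')-D_{t+1}(u')]+\tfrac12\eta_t^2G^2 . \tag{11}$$

Let $A_t=\sum_{\tau=t}^T\eta_\tau$ and $u_0=u$, and for $t<T$ let $u_t=(A_{t+1}u_{t-1}+\eta_tw_t)/A_t$. Convexity and $D_t(w_t)=0$ give

$$\frac{D_t(u_t)}{A_{t+1}}\le\frac{D_t(u_{t-1})}{A_t},\qquad f(u_t)-f(u_{t-1})\le\frac{\eta_t}{A_{t+1}}\big(f(w_t)-f(u_t)\big).$$

For $t<T$, use (11) with $u'=u_t$ and divide by $A_{t+1}$. For $t=T$, use it with $u'=u_{T-1}$ and divide by $A_T=\eta_T$. The sum telescopes to

$$\mathbf Ef(w_T)-f(u)\le\frac{D_1(u)}{A_1}+\frac{G^2}2\Big(\eta_T+\sum_{t<T}\frac{\eta_t^2}{A_{t+1}}\Big).$$

Finally, $A_1\ge\eta_TT^2/2$, $\eta_t^2/A_{t+1}\le4\eta_T$ and $\eta_T=R/(GT^{3/2})$. ∎

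### A.3 Proofs for Section 5

**Proof of Proposition 5.1.** Let $n=\lceil1+3\log s_T\rceil$ and $C=[0,1]$. Let $r$ interpolate $w^2/2$ linearly between the points $k/n$. Take $\ell(w)=-w^2/2-w/n$ and $w_1^*=0$, so that $v_1=-1/n$.

Subgradients of $r$ at $w$ are at most $w+\frac1{2n}$ if $w<1$, and at least $w-\frac1{2n}$ if $w>0$. Thus $\partial f(w)\subseteq(-\infty,-\frac1{2n}]$ for $w<1$. In particular $f$ is strictly decreasing, and the substitution $c=f(w)$ gives $\Lambda=1$.

Put $a_t=w_t^*/s_t\ge0$. The subgradient $(w_t^*-w_t)/s_t$ of $r$ at $w_t$ is at most $a_t$, so $w_t\le a_t+\frac1{2n}$. Therefore

$$a_{t+1}=(1-\lambda_t)a_t+\lambda_t\Big(w_t+\frac1n\Big)\le a_t+\frac{3\lambda_t}{2n}.$$

Since $\lambda_t\le\log(s_{t+1}/s_t)$, we get $w_t\le(1+3\log s_t)/(2n)\le\frac12$ for $t\le T$. Hence $\operatorname{dist}(0,\partial f(w_t))\ge\frac1{2n}$ for these $t$. ∎

**Proof of Proposition 5.2.** Let $r^{**}$ be the closed convex envelope of $r$. Suppose $r=r^{**}$ on the relative interior of $\operatorname{dom}r^{**}$. Then lower semicontinuity of $r$ and continuity of $r^{**}$ along segments would give $r=r^{**}$ everywhere. So there is a relative interior point $m$ with $r(m)>r^{**}(m)$. Pick $y\in\partial r^{**}(m)$ and set

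$$\ell(w)=\tfrac12\|w-m\|^2-\langle y,w\rangle .$$

The supremum defining the gap is unchanged if $r(u)$ is replaced by $r^{**}(u)$. Taking $u=m$,

$$\operatorname{gap}(w)\ge\|w-m\|^2+\big[r(w)-r^{**}(m)-\langle y,w-m\rangle\big].$$

The bracket is nonnegative, and it is positive at $w=m$. The right-hand side is therefore positive and lower semicontinuous, so it has a positive minimum on the compact set $\overline C$.

Since $w_t$ minimizes $\phi_t$, we also have

$$\operatorname{gap}(w_t)\le\operatorname{diam}(C)\,\|\nabla\ell(w_t)+w_t^*/s_t\|+O(1/s_t).$$

If $w_t\to w_\infty$, then $w_t^*/s_t\to-\nabla\ell(w_\infty)$ by (1). The gap would then tend to $0$, a contradiction. ∎

**Proof of Theorem 5.3.** Notation is local to this proof. The proximal map is the projection onto $C$, which acts separately on each factor.

*Step 1: the loss.* The variables are $(u_j,b_j)\in\mathbb D$ for $j=0,1,2$, a point $x\in[0,6]^2$, and $y_j^\pm\in[0,1]$ for $j=1,2$. Write $\rho=u_0$ and $c=(3,3)$, and identify $\mathbb R^2$ with $\mathbb C$. Define

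$$V(\zeta)=(1-|\zeta|^2+2i)\zeta,\qquad \mu(x)=\tfrac9{10}x+V(x-c).$$

Put $m_0=1$ and $m_j=10\rho\,\mu_j(x)$ for $j=1,2$. The loss is

$$\ell=h+\frac12\sum_{j=0}^2m_j(1-u_j^2-b_j^2)+\sum_{j=1}^2\sum_\pm y_j^\pm\Big(\frac12\pm(x_j-3)\Big),$$

where

$$h=\frac{\rho^2}{20}+\frac12\sum_{j=1}^2\Big[(u_j-\rho)^2+(u_j-\rho-\rho^2x_j)^2\Big].$$

*Step 2: the invariant.* Let $R_j$ be the norm of the continuous weight of disc $j$, and let $S=R_0$. For $j=1,2$ put

$$\beta_j=\frac{R_j}{10\rho S},\qquad p_j=\frac{u_j-\rho}{\rho^2},$$

and let $\zeta=\beta-c$. For a small absolute constant $\delta>0$, we show by induction that every iterate satisfies $y=0$ and

$$0<\rho\le\delta^2,\quad S\rho^6\ge1,\quad \big||\zeta|-1\big|\le\sqrt\delta,\quad |p_j-\beta_j|\le2\delta,\quad |x_j-p_j|\le\delta . \tag{12}$$

We start from any point that satisfies (12) and whose continuous $y$-weights are at most $-S_1$. This set has nonempty interior. Indeed, all inequalities are strict at $\rho=\delta^2/2$, $S=2\rho^{-6}$, $\beta=p=x=(4,3)$, with continuous $y$-weights equal to $-2S$.

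Below, $O(\cdot)$ hides absolute constants that do not depend on $\delta$. A prime denotes the value after one step of size $\eta\le1$, and $\gamma=\eta/S\le\rho^6$.

*Step 3: one step.* Under (12), we have $\beta_j,p_j,x_j\in[1,5]$, $u_j=O(\rho)$ and $R_j\ge\rho^{-5}$. So all three disc variables lie on their circles, and the derivatives of $m_j$ do not contribute to $\nabla\ell$. The partial derivatives $h_j=\partial h/\partial u_j$ are

$$h_0=\frac\rho{10}+O(\rho^2),\qquad h_j=\rho^2(2p_j-x_j)\quad(j=1,2).$$

Since $y=0$, we also have $\partial\ell/\partial x_j=\rho^4(x_j-p_j)$.

The continuous weight $R_j(u_j,b_j)$ becomes $(R_j+\eta m_j)(u_j,b_j)-\eta(h_j,0)$. With $\nu=\eta h_j/(R_j+\eta m_j)$, normalizing gives $u_j'=(u_j-\nu)(1-2u_j\nu+\nu^2)^{-1/2}$. Hence

$$u_j'=u_j-\frac{\eta h_j}{R_j}\big(1+O(\rho^2)\big),\qquad R_j'=R_j+\eta m_j+O(\eta|h_j|).$$

For $j=0$ this reads

$$\rho'=\rho\Big(1-\frac\gamma{10}\big(1+O(\rho)\big)\Big),\qquad S'=S\Big(1+\gamma\big(1+O(\rho)\big)\Big). \tag{13}$$

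For $j=1,2$ it gives $\beta_j'=\beta_j+\gamma\big(\mu_j(x)-\frac9{10}\beta_j+O(\rho)\big)$. Since $x=\beta+O(\delta)$,

$$\zeta'=\zeta+\gamma\big(V(\zeta)+O(\delta)\big). \tag{14}$$

It also gives

$$u_j'-\rho'=\rho^2p_j-\frac{\gamma\rho}{10}\Big(\frac{2p_j-x_j}{\beta_j}-1+O(\rho)\Big).$$

Divide by $\rho'^2=\rho^2(1+O(\gamma))$ and put $\kappa_j=\gamma/(10\rho\beta_j)\in(0,1)$. Together with the update of $x$, which stays inside its box, we obtain

$$p_j'=p_j-\kappa_j\big(2p_j-x_j-\beta_j+O(\rho)\big),\qquad x_j'=x_j-\eta\rho^4(x_j-p_j). \tag{15}$$

*Step 4: (12) is preserved.* By (13), $0<\rho'\le\rho$, and $S\rho^6$ is multiplied by $1+\gamma(\frac25+O(\rho))\ge1$.

Let $k=|\zeta|(1+|\zeta|)\in[1,3]$. Note that $\beta_j'-\beta_j=O(\gamma)=\kappa_jO(\rho)$ and $p_j'-p_j=O(\gamma/\rho)=O(\eta\rho^5)$. So (14) and (15) give

$$\begin{aligned}|\zeta'|-1&=(1-\gamma k)(|\zeta|-1)+\gamma k\,O(\delta),\\ p_j'-\beta_j'&=(1-\kappa_j)(p_j-\beta_j)+\kappa_j\big(x_j-p_j+O(\rho)\big),\\ x_j'-p_j'&=(1-\eta\rho^4)(x_j-p_j)+\eta\rho^4\,O(\rho).\end{aligned}$$

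Since $\rho\le\delta^2$ and $\delta$ is small, each right-hand side is a convex combination of two numbers that obey the corresponding bound in (12).

*Step 5: $y$ stays at zero.* By (12)–(14),

$$S'\zeta'-S\zeta=\eta\big((1+2i)(x-c)+O(\sqrt\delta)\big).$$

Let $A=\sum_{\tau\le t}\eta_\tau$. By (13), $S_{t+1}=S_1+(1+O(\delta))A$. Summing the last display therefore gives

$$\Big|\sum_{\tau\le t}\eta_\tau(x_\tau-c)\Big|\le\frac{1+O(\sqrt\delta)}{\sqrt5}\,(2S_1+A)\le S_1+\frac A2 .$$

At time $t+1$, each continuous $y$-weight is thus at most $-S_1-\frac A2+(S_1+\frac A2)=0$. So $y=0$, and the induction is complete.

*Step 6: conclusion.* By (12), $|x-c|\ge1-O(\sqrt\delta)$ at every iterate, so $|x_j-3|\ge0.7$ for some $j$. For one choice of sign, $\partial\ell/\partial y_j^\pm\le-\frac15$ while $y_j^\pm=0$. Moving this coordinate to $1$ shows that the gap is at least $\frac15$. The normal cone of $[0,1]$ at $0$ is $(-\infty,0]$, so every element of $\partial f(w_t)$ also has norm at least $\frac15$.

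Finally, PC is here the Euler scheme for $\dot w^*=-\nabla\ell(\mathsf P_C(w^*))$, where $\mathsf P_C$ is the projection onto $C$. The right-hand side is Lipschitz, so the scheme converges on bounded time intervals as the step size tends to zero. The gap is continuous on $C$, so its lower bound passes to the limit. ∎
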